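# Sharp Bounds on Contamination in Event Studies with Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Abraham (2021) showed that each lead or lag coefficient of a two-way fixed effects regression is a linear combination of cohort-specific effects from all relative periods. We determine how large the weights can be in the fully dynamic specification with $T+1$ periods. Whatever the adoption dates and cohort shares, their absolute values sum to $O(T)$ if some units are never treated, and to $O(T^2)$ otherwise. Three treated cohorts attain both orders, even without anticipation. If a share $q$ of units is never treated and the adoption dates span at most a fixed fraction of the panel, the worst case over all panel lengths is of exact order $1/q$.

## 1 Introduction

Empirical studies of staggered policies commonly trace out dynamic effects with the regression

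$$Y_{i,t}=\alpha_i+\lambda_t+\sum_\ell \mu_\ell\,\mathbf 1\{t-E_i=\ell\}+\upsilon_{i,t},\qquad t=0,\dots,T, \tag{1}$$

where $E_i$ is the adoption date of unit $i$. Sun and Abraham (2021) proved that $\mu_\ell$ mixes the effects at relative period $\ell$ with effects at other relative periods. Their decomposition fixes the signed sums of the weights. The possible bias, however, depends on the sum of their absolute values, which we call the total weight.

Our first goal is to bound the total weight over all designs. With never-treated units it is at most a constant times $T$. Without them, a second relative period $j$ must be excluded along with $-1$, and the bound becomes a constant times

$$T\left(1+\frac{|\ell+1|}{|j+1|}\right).$$

Both bounds are attained up to constants. In particular, the impact coefficient and the first pretrend coefficient can be of order $T$ times the largest treatment effect. Excluding two adjacent leads can make long-run coefficients of order $T^2$ times that effect.

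Our second goal is to measure the protection given by a never-treated group of share $q$. When the adoption dates span at most a fixed fraction of the panel, the worst case is $\min\{T,q^{-1/2}\}$ up to a factor $\log T$. Its supremum over $T$ is of exact order $1/q$.

Section 2 describes the design, Section 3 states the bounds, Section 4 works out an example, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Decompositions of the static regression are due to de Chaisemartin and D'Haultfœuille (2020) and Goodman-Bacon (2021), among others. The contamination result of Sun and Abraham (2021) was extended to regressions with several treatments by de Chaisemartin and D'Haultfœuille (2023) and Goldsmith-Pinkham, Hull and Kolesár (2024). Both papers assess worst-case bias from the weights of a given design, and we take from the former the use of absolute weights for this purpose. Shen et al. (2024) derive the weights on individual observations. Bhowal (2026) bounds the effect of cohort-specific bins on other cohorts by the misfit of the bins times their size relative to the never-treated group. He also shows that event-study contamination survives an arbitrarily large never-treated group. Our contribution is to find the order of the weights over all designs. To our knowledge, no such result was available.

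The proofs draw on three other literatures. Stewart (1989) and Todd (1990) showed that weighted least squares is bounded uniformly in the observation weights, and we borrow the idea of using only the signs of terms in the normal equations. Their result makes the worst case finite for each $T$, but the standard determinant estimate of the bound is exponential in $T$. The linear non-identification of (1) is discussed by Borusyak, Jaravel and Spiess (2024). Periodic non-identification is known from age-period-cohort models (Holford, 2006) and is characterized for staggered panels by Okubo (2026). Our bounds quantify what happens near those unidentified directions. Finally, Appendix C uses the classical link between least squares on graphs and random walks (Doyle and Snell, 1984).

## 2 The event study design

We use the setting of Sun and Abraham (2021): a balanced panel, an absorbing binary treatment, and no covariates. A *design* consists of a set $\mathcal E\subseteq\{0,\dots,T\}$ of adoption dates, at least one of them positive, together with shares $p_e=\Pr\{E_i=e\}>0$ for $e\in\mathcal E$ and $q=p_\infty=\Pr\{E_i=\infty\}\ge0$. Cohort $e$ is observed at the relative periods $W_e=\{-e,\dots,T-e\}$. Let $\mathcal L=\bigcup_{e\in\mathcal E}W_e$.

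### 2.1 Treatment effects and identifying assumptions

Let $Y^\infty_{i,t}$ be the potential outcome without treatment. The cohort-specific effects are

$$CATT_{e,h}=E[Y_{i,e+h}-Y^\infty_{i,e+h}\mid E_i=e],\qquad h\in W_e.$$

**Assumption 1** (Parallel trends). For all $s,t$, the mean $E[Y^\infty_{i,t}-Y^\infty_{i,s}\mid E_i=e]$ does not depend on $e$.

**Assumption 2** (No anticipation). $CATT_{e,h}=0$ for $h<0$.

### 2.2 The decomposition and its total weight

We study the fully dynamic specification. If $q>0$, it includes every $\ell\in\mathcal L$ except $-1$, and its coefficients are always identified. If $q=0$, it also excludes a second period $j\in\mathcal L$, and we consider the designs in which this identifies the coefficients.

Under Assumption 1, Propositions 1 and 2 of Sun and Abraham (2021) give

$$\mu_\ell=\sum_{e\in\mathcal E}\sum_{h\in W_e}\omega^\ell_{e,h}\,CATT_{e,h}. \tag{2}$$

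Here $\omega^\ell_{e,h}$ is the coefficient at $\ell$ when the outcome in (1) is replaced by $\mathbf 1\{E_i=e,\ t=e+h\}$. The weights sum to one at $h=\ell$, to zero at each other included period, and to minus one over the excluded periods.

**Definition 1.** The *total weight* and the *post-treatment contamination* of $\mu_\ell$ are

$$\Omega_\ell=\sum_{e,h}|\omega^\ell_{e,h}|,\qquad \Gamma_\ell=\sum_e\sum_{h\ge0,\ h\ne\ell}|\omega^\ell_{e,h}|.$$

Thus $\Gamma_\ell\le\Omega_\ell$ and $\Omega_\ell\ge2$. Suppose every $CATT_{e,h}$ is within $H$ of a common path $\nu_h$ that vanishes at the excluded periods. Then (2) gives

$$|\mu_\ell-\nu_\ell|\le\Omega_\ell H.$$

In the other direction, $\Gamma_\ell$ is the largest value of $|\mu_\ell|$ when Assumptions 1 and 2 hold, all effects lie in $[-1,1]$, and every effect at $\ell$ is zero.

## 3 Bounds for the two-way fixed effects regression

Throughout, $C$ denotes a positive absolute constant that may change from line to line. Sample cohort shares also form a design, so the upper bounds apply to the estimated weights as well.

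### 3.1 Bounding the weights with never-treated units

**Proposition 1.**

*(a) In every design with $q>0$, every included $\ell$ satisfies $\Omega_\ell\le CT$.*

*(b) Let $T$ be sufficiently large and $-T/4\le\ell\le T-1$, with $\ell\neq-1$. There are three adoption dates such that, for any fixed relative sizes of the three cohorts, $\Gamma_\ell\ge T/C$ for all sufficiently small $q>0$.*

Part (a) requires no lower bound on any share, including $q$. Part (b) covers $\ell=0$ and $\ell=-2$. A coefficient can therefore have the largest possible order of contamination even when it is next to the reference period.

### 3.2 Bounding the weights without never-treated units

**Proposition 2.** *Let $q=0$, exclude $-1$ and $j$, and put $\xi=(\ell+1)/(j+1)$.*

*(a) In every identified design, every included $\ell$ satisfies $\Omega_\ell\le CT(1+|\xi|)$.*

*(b) Let $T$ be sufficiently large and let $\ell,j,-1$ be distinct integers in $[-T/4,T-1]$. There are three adoption dates such that, for all positive cohort shares, the design is identified and $\Gamma_\ell\ge T(1+|\xi|)/C$.*

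The second excluded period thus determines the worst case. With $j=-2$, it is of order $T^2$ at long horizons. Excluding a lead whose distance from $-1$ is proportional to $T$ restores order $T$ at all horizons.

### 3.3 Bounding the weights by the never-treated share

Fix $\eta\in(0,1)$, and let $C_\eta$ denote a constant that depends only on $\eta$.

**Assumption 3** (Common window). $\max\mathcal E-\min\mathcal E\le(1-\eta)(T+1)$.

Equivalently, at least $\eta(T+1)$ relative periods are observed for all treated cohorts.

**Proposition 3.** *Let $0<q<1$.*

*(a) Under Assumption 3, every included $\ell$ satisfies*

$$\Omega_\ell\le C_\eta\min\left\{\frac1q,\ \sqrt{\frac{\log(T+1)\,\log(2/q)}{q}}\right\}.$$

*(b) With two equal cohorts adopting at dates 1 and 2, $\max_\ell\Omega_\ell\ge\min\{T,q^{-1/2}\}/C$.*

*(c) For every $q$ and all sufficiently large $T$, some design satisfying Assumption 3 has $\max_\ell\Omega_\ell\ge1/(Cq)$.*

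Together with Proposition 1, parts (a) and (b) determine the worst case under Assumption 3 up to a factor $\log T$. Parts (a) and (c) show that its supremum over $T$ is of exact order $1/q$. In particular, the logarithmic factor cannot be replaced by a constant.

### 3.4 Intuition for the bounds

Two cohorts $k$ periods apart determine the time effects up to a linear trend and a $k$-periodic function. Errors accumulate along chains of about $T/k$ comparisons. A third cohort can reduce the period from $k$ to a divisor $k'$, through chains of length $k/k'$. The product of the successive chain lengths is at most of order $T$.

Two difficulties separate this account from a proof. Least squares uses all cohorts at once, with arbitrary shares and different windows. Also, there can be about $\log_2T$ reductions, so losing a constant factor at each would give a higher power of $T$. Lemma 4 handles the first difficulty. Lemma 5 allows us to lose a constant factor only a bounded number of times.

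## 4 Illustration

Let $T\ge6$ be even and put $N=T-3$. Take cohorts $1$, $3$ and $T$ with any positive shares, no never-treated units, and excluded periods $-1$ and $-2$. The design is identified by the argument in Appendix B.2. Cohorts $3$ and $T$ have no treatment effect. The effect $y_t$ on cohort 1 at calendar time $t$ is one if the remainder of $t$ modulo $N$ is odd, and zero otherwise. Assumption 2 holds because $y_0=0$.

Put $\alpha_1=(N-1)/(2N)$, the mean of $y$ over a period. Since $N$ is odd, there is an $N$-periodic $\lambda$ with $\lambda_{t+2}-\lambda_t=\alpha_1-y_t$. With $\alpha_3=\alpha_T=0$ and relative period effects $u_h=-\lambda_{h+3}$, the fit is exact. Summing over $t=2,4,\dots,N-1$ gives

$$u_{-1}-u_{-2}=\lambda_1-\lambda_2=\frac{(N-1)^2}{4N}.$$

The normalized coefficients are $\mu_h=u_h-u_{-1}-(h+1)(u_{-1}-u_{-2})$. Since $u_{N-1}=u_{-1}$,

$$\mu_{T-4}=-\frac{(T-4)^2}{4}.$$

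With $T=24$, the population coefficient at lag 20 is $-100$. Every treatment effect is zero or one, and the effect at lag 20 is zero.

## 5 Conclusions

The worst-case total weight in the fully dynamic regression is of order $T$ with never-treated units and of order $T^2$ without them. A distant second reference period removes the extra factor $T$. Under a common window, a never-treated share bounded away from zero removes the dependence on $T$ altogether. The estimators of Sun and Abraham (2021) and Callaway and Sant'Anna (2021) avoid contamination by construction.

Our results concern orders of magnitude. The constants from the proofs are large, and the three-cohort examples use oscillating effects, so the weights of a particular study should still be computed directly. We do not cover binned specifications. The dependence on $q$ without Assumption 3, and the exact logarithmic factor in Proposition 3, remain open.

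# Appendix

## A Notation and properties of the least squares fit

Put $n=T+1$. Intervals are sets of consecutive integers. We write $\operatorname{osc}u=\max u-\min u$, $\|u\|_I$ for the Euclidean norm on $I$, and $\operatorname{rms}_Iu=\|u\|_I/\sqrt{|I|}$. For a $k$-periodic $u$, $\operatorname{rms}u$ is taken over one period. On an interval $I$, such a function satisfies

$$\|u\|_I^2\le(|I|+k)(\operatorname{rms}u)^2,\qquad \frac{\operatorname{rms}u}{\sqrt2}\le\operatorname{rms}_Iu\le\sqrt2\operatorname{rms}u\quad\text{if }|I|\ge k. \tag{A1}$$

The relative period indicators depend on $i$ only through $E_i$, and the panel is balanced. So for an array $y$ of cohort means, regression (1) minimizes

$$\sum_{e\in\mathcal E}p_e\sum_t(\alpha_e+\lambda_t+\mu_{t-e}-y_{e,t})^2+q\sum_t(\alpha_\infty+\lambda_t-y_{\infty,t})^2.$$

Unless stated otherwise, $q>0$, $|y|\le1$, $y_{\infty,t}=0$, and $\mu$ is not normalized. Then $\Omega_\ell$ is the maximum of $|\mu_\ell-\mu_{-1}|$ over such $y$.

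Let $f_e$ be the fitted values of cohort $e$ and $r_e=f_e-y_e$. We index treated cohorts by $h\in W_e$ and the never-treated cohort by $t$. Put $\rho_e=\|r_e\|/\sqrt n$ and $\phi_e=\|f_e\|/\sqrt n$. Orthogonality gives $\sum_ep_e(\rho_e^2+\phi_e^2)\le1$, with $\infty$ included in the sum.

A *model array* has the form $\psi_e(h)=\gamma_e+v_{h+e}+w_h$ and $\psi_\infty(t)=\gamma_\infty+v_t$. The normal equations say that

$$\sum_{e\in\mathcal E\cup\{\infty\}}p_e\langle r_e,\psi_e\rangle=0\quad\text{for every model array }\psi. \tag{A2}$$

In particular, each $r_e$ sums to zero. We also use the implication

$$\langle r_e,\psi_e\rangle\le0\ \Longrightarrow\ \|r_e\|^2+\|\psi_e\|^2\le\|r_e-\psi_e\|^2. \tag{A3}$$

Divide the treated cohorts into two *groups*: *early* ($e\le T/2$) and *late* ($e>T/2$). Two windows from the same group share more than $n/2$ points.

**Lemma 1.** $\operatorname{osc}\mu\le16+8\operatorname{osc}\lambda$.

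*Proof.* Put $M=2+\operatorname{osc}\lambda$. For $\min\mu\le x<\max\mu$, apply (A2) with $w_h=\mathbf 1\{\mu_h>x\}$ and the other components zero. A cohort contributes zero if $w$ is constant on its window. All windows contain 0, so $w$ is nonconstant on some window. Hence there is an $e$ such that $w$ is nonconstant on $W_e$ and $\langle r_e,w\rangle\le0$.

On $W_e$, the mean of $r_e$ over $\{\mu>x\}$ is then at most its mean over $\{\mu\le x\}$. The corresponding means of $\mu$ therefore differ by at most $M$, so $\sum_{h\in W_e}|\mu_h-x|\le Mn$.

Take three such levels with spacing $R<\operatorname{osc}\mu/2$. Two of them yield cohorts in the same group. Summing over the common part of these two windows gives $Rn/2\le2Mn$. Thus $\operatorname{osc}\mu\le8M$. ∎

**Lemma 2.** *Fix the relative sizes of the treated cohorts and let $q\downarrow0$. Up to additive constants, the parameters converge to the least squares solution for the treated cohorts that fits the never-treated cohort best.*

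*Proof.* The objective is proportional to $Q_1+\varepsilon Q_2$, with $\varepsilon=q/(1-q)$. After normalizing $\alpha_\infty=\mu_{-1}=0$, the quadratic $Q_1+Q_2$ is strictly convex. So $Q_2$ has a unique minimizer $\theta^*$ on $\arg\min Q_1$. The solution $\theta_\varepsilon$ satisfies $Q_2(\theta_\varepsilon)\le Q_2(\theta^*)$ and $Q_1(\theta_\varepsilon)\le Q_1(\theta^*)+\varepsilon Q_2(\theta^*)$. It is therefore bounded, and its only limit point is $\theta^*$. ∎

## B Proofs of the bounds in the panel length

### B.1 Proof of Propositions 1(a) and 2(a)

By Lemma 1, Proposition 1(a) follows from

$$\operatorname{osc}\lambda\le Cn. \tag{B1}$$

So does Proposition 2(a). Indeed, by Lemmas 1 and 2, the problem with $q=0$ then has an unnormalized solution $u$ for the relative period effects with $\operatorname{osc}u\le Cn$. The fixed effects absorb any affine function of $t-e$, so the normalized coefficient is

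$$\mu_\ell=u_\ell-(1-\xi)u_{-1}-\xi u_j. \tag{B2}$$

It remains to prove (B1).

**Two well-fitted cohorts.** Some cohort $e_1$ has $\rho_{e_1}\le1$. If it is treated, extend $f_{e_1}$ by zero to a function $F$ on $\mathcal L$. The model array $\psi_e=f_e-F$, $\psi_\infty=f_\infty$ vanishes on cohort $e_1$. By (A2) and (A3), another cohort has $\rho_e\le3$.

If $\rho_\infty\le3$, then $\operatorname{osc}\lambda\le6\sqrt n$ and we are done. Otherwise we have treated cohorts $c<c'$ with $\rho_c,\rho_{c'}\le3$. The reflection $(t,e)\mapsto(T-t,T-e)$ preserves the form of the problem, so we may assume that $c$ is early. Put $J=W_c\cup W_{c'}$.

**Definition 2.** A *state* consists of

- a positive divisor $k$ of $c'-c$;
- a function $v$ on $\mathbb Z$ that is the sum of a linear and a $k$-periodic function;
- a $k$-periodic function $b\ge0$ and a number $B\ge\operatorname{rms}b$;
- a set of treated cohorts, called *anchors*, that contains $c$ and $c'$.

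With $m_e(h)=\alpha_e+v_{h+e}+\mu_h$ for $h\in\mathcal L$, we require:

1. $|\lambda_t-v_t|+1\le b_t$ for $0\le t\le T$.
2. $m_c=m_{c'}$, and $|m_c(h)|\le b_{h+c}$ on $J$.
3. Every anchor $a$ has $\rho_a\le B$, and anchors in the same group are congruent modulo $k$.

Congruences below are modulo $k$. Each difference $m_e-m_{e'}$ extends to a $k$-periodic function on $\mathbb Z$, which is constant if $e\equiv e'$. On $W_e$ we have

$$r_e=m_e+x_e,\qquad x_e(h)=(\lambda-v)_{h+e}-y_{e,h+e},\qquad|x_e(h)|\le b_{h+e}. \tag{B3}$$

In particular, $\operatorname{rms}_{W_a}m_a\le3B$ for every anchor $a$.

**The initial state.** Take the anchors $c,c'$ and $k=c'-c$. Define $v_t=\lambda_t$ for $0\le t<k$, and extend it by $v_{t+k}=v_t+\alpha_c-\alpha_{c'}$. Then $m_c=m_{c'}$, and for $0\le t\le T-k$,

$$(\lambda-v)_{t+k}-(\lambda-v)_t=f_{c'}(t-c)-f_c(t-c).$$

Let $S_t$ be the sum of $|f_c|$ and $|f_{c'}|$ over the cells whose calendar time is congruent to $t$. Then $|\lambda_t-v_t|\le S_t$, and $|m_c(h)|\le2S_{h+c}$ on $J$. Each $S_t$ has at most $4n/k$ terms, and $\|f_c\|^2+\|f_{c'}\|^2\le32n$. Hence $\operatorname{rms}S\le\sqrt{128}\,n/k$. So $b=1+2S$ and $B=24n/k$ give a state.

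We will change the state repeatedly while keeping $kB\le Cn$. Let $s(d)$ be the standard deviation of $t\mapsto v_{t+d}-v_t$ over one period.

**Lemma 3** (Reducing the period). *Suppose $k\nmid d$ and put $k'=\gcd(k,d)$. Replace the periodic part of $v$ by its average over residue classes modulo $k'$. This yields a state with period $k'$, the same anchors, and*

$$k'B'\le kB/\sqrt2+k\,s(d).$$

*Proof.* Put $D=k/k'\ge2$ and let $u$ be the periodic part of $v$. The $D$ residues modulo $k$ in a class modulo $k'$ form one cycle under $t\mapsto t+d$. Let $H_t$ be the sum of $|u_{t'+d}-u_{t'}|$ around the cycle through $t$. The change in $v_t$ is at most $H_t$, and Cauchy–Schwarz gives $\operatorname{rms}H\le Ds(d)$.

Let $b'_t$ be $H_t$ plus the maximum of $b$ on the class of $t$ modulo $k'$. Put $B'=\sqrt D\,B+Ds(d)$, so that $B'\ge\operatorname{rms}b'$ and $B'\ge B$. The change in $v$ is $k$-periodic, so $m_c=m_{c'}$ persists. The other requirements follow from the triangle inequality and $k'\mid k$. ∎

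Call a treated cohort *protected* if it is congruent to an anchor in its own group. All other cohorts, including $\infty$, are unprotected. If there are late anchors, fix one and call it $a^*$, choosing $a^*=c'$ if $c'$ is late. Put $\Delta=\operatorname{rms}(m_c-m_{a^*})$ and $K=3000$. The state is *exceptional* if $a^*$ exists, $a^*\not\equiv c$, and $\Delta\le KB$.

**Lemma 4** (A test array). *Suppose the state is not exceptional. There is a model array*

$$\psi_e=m_e-g+\gamma_e,\qquad\psi_\infty=\alpha_\infty+v,$$

*with $\gamma_e=0$ for unprotected $e$, such that*

$$|g(h)|\le CB+b_{h+c}+b_{h+a^*} \tag{B4}$$

*and $\langle r_e,\psi_e\rangle\ge\|\psi_e\|^2/8$ for every protected $e$. The last term in (B4) is omitted if $a^*$ does not exist.*

*Proof.* For $a\in\{c,a^*\}$, let $g_a(h)$ be $m_a(h)$ truncated to $[-\tau-b_{h+a},\,\tau+b_{h+a}]$. In each of two cases we choose $\tau$, the function $g$, and a *reference function* $M$ for each protected cohort.

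*Case 1: $a^*$ does not exist, or $a^*\equiv c$ and $\Delta\le KB$.* Take $\tau=6(K+3)B$, $g=g_c$, and $M=m_c$ for all protected cohorts.

*Case 2: $\Delta>KB$.* Here $c'$ is early, since otherwise $\Delta=0$. Take $\tau=40B$, with $M=m_c$ for early cohorts and $M=m_{a^*}$ for late ones. Let $c'=e_0<\dots<e_I$ be the protected early cohorts from $c'$ onward. Assign relative periods to the two groups as follows.

- Periods $h\ge-c'$ go to the early group.
- The interval $[-e_i,-e_{i-1})$ goes to the late group if $m_c$ has rms at least $\Delta/2$ on it, and to the early group otherwise.
- Periods $h<-e_I$ go to the late group.

Let $g=g_c$ on the periods of the early group and $g=g_{a^*}$ on the rest. For a protected cohort $e$, call $h\in W_e$ *foreign* if it is assigned to the other group. In Case 1 no period is foreign.

We claim that the foreign periods of $e$ split into intervals of length at least $k$, on each of which $M$ has rms at least $\Delta/2$. Each interval $[-e_i,-e_{i-1})$ has length divisible by $k$, so $m_c$ or $m_{a^*}$ has rms at least $\Delta/2$ on it. It lies inside every late window. It is inside or disjoint from each protected early window, and those windows contain no $h<-e_I$.

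The only other foreign interval is $[-c',T-e]$, for late $e$. It has more than $k$ points and lies in $J$. By (A1) and requirement 2, the rms of $m_{a^*}$ there is at least $\Delta/\sqrt2-\sqrt2B\ge\Delta/2$. This proves the claim.

In both cases (B4) holds. Fix a protected $e$, and let $a\in\{c,a^*\}$ be in its group. Since $m_e-M$ is constant, we may choose $\gamma_e$ so that $\psi_e=M-g$.

We have $\operatorname{rms}_{W_a}M\le\tau/6$, so $|M|>\tau/2$ at no more than $n/9$ points of $W_a$. By the claim, $W_a$ has at most $36n/K^2<n/8$ foreign points. Since $|W_e\cap W_a|>n/2$, at least $n/4$ points of $W_e$ have $\psi_e=0$ and $|g|\le\tau/2$. With bars denoting means over $W_e$, it follows that

$$n\bar\psi_e^{\,2}\le\tfrac34\|\psi_e\|^2,\qquad|\bar g+\bar x_e|\le\tfrac78\tau+3\sqrt2B\le\tau.$$

Put $\zeta=g+x_e-\bar g-\bar x_e$. Since $r_e$ has mean zero, $r_e=\psi_e-\bar\psi_e+\zeta$. Hence

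$$\langle r_e,\psi_e\rangle\ge\tfrac14\|\psi_e\|^2+\langle\zeta,\psi_e\rangle.$$

At a non-foreign point with $\psi_e\ne0$, the value of $g$ is $\tau+b_{h+e}$ times the sign of $\psi_e$. So $\zeta\psi_e\ge0$ there. On a foreign interval, $\zeta$ has rms at most $3\tau$, while $\psi_e$ has rms at least $\Delta/2-2\tau\ge24\tau$. Therefore $\langle\zeta,\psi_e\rangle\ge-\|\psi_e\|^2/8$. ∎

**Lemma 5** (The next cohort). *There is an absolute $\delta\in(0,1/4]$ with the following property. In any state that is not exceptional, some unprotected cohort $e$ has $\rho_e\le CB$ and satisfies (i)–(iii).*

*(i) If $e=\infty$, then $\operatorname{osc}\lambda\le10\sqrt k\,B$.*

*(ii) If $a$ is an anchor in the group of $e$, then $k\nmid e-a$ and $s(e-a)\le CB$.*

*(iii) In (ii), suppose also that the state arose from a state $(k_0,v^0,b^0,B_0)$ with the same anchors by zero or more applications of Lemma 3. If $k_0\le\delta n$ and $|e-a|\le\delta n$, then*

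$$s(e-a)\le B/10+CB_0.$$

*Proof.* Take $\psi$ from Lemma 4. Protected cohorts contribute nonnegative terms to (A2), and $\infty$ is unprotected. So some unprotected $e$ has $\langle r_e,\psi_e\rangle\le0$. The difference $r_e-\psi_e$ equals $x_e+g$ if $e$ is treated, and $\lambda-v$ if $e=\infty$. By (A3),

$$\|r_e\|,\ \|\psi_e\|\le C\sqrt n\,B. \tag{B5}$$

(i) Here $\|\psi_\infty\|^2\le2nB^2$. On each residue class, $\psi_\infty$ is an arithmetic progression with $m\ge n/(2k)$ terms. The square of any term is at most $4/m$ times the sum of the squares, because the largest leverage in a linear trend regression on $m$ points is at most $4/m$. Hence $|\psi_\infty|\le4\sqrt kB$. Also $|\lambda-v|\le b\le\sqrt kB$.

(ii) As $e$ is unprotected, $k\nmid e-a$. By (B3) and (B5), $m_e-m_a$ has rms at most $CB$ on $W_e\cap W_a$. If $k\le n/2$, this interval contains a full period, and (A1) gives the bound.

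If $k>n/2$, then $c'$ is late, so all anchors are congruent to $c$. The interval $W_e\cap J$ has more than $c'-c\ge k$ points. By requirement 2, $m_e-m_c$ has rms at most $CB$ on it. Hence $s(e-a)=s(e-c)\le CB$.

(iii) The constants in this part do not depend on $\delta$. Let $z$ be $m_e-m_a$ minus its mean over a period, so that $\operatorname{rms}z=s:=s(e-a)\le CB$. Choose an interval $U\subseteq W_e\cap W_a$ whose length is divisible by $k_0$ and at least $(1-2\delta)n$.

The anchor $a$ is protected, so Lemma 4 gives

$$\|\psi_a\|\le8\|r_a\|\le8\sqrt nB_0.$$

There is a constant $\gamma$ with $\psi_e+\gamma=\psi_a+z$ on $U$. Averaging over $U$, and using $B_0\le B$, gives $|\gamma|\le CB$. Since $r_e$ has mean zero,

$$0\ge\langle r_e,z\rangle_U+\langle r_e,\psi_a\rangle_U+\langle r_e,\psi_e+\gamma\rangle_{W_e\setminus U}. \tag{B6}$$

We bound the three terms in turn. On $U$, $r_e$ equals $r_a+z+x_e-x_a$ plus a constant. Write $x_e(h)=x_e^0(h)+w_{h+e}$, and likewise for $a$, where $w=v^0-v$ and $x^0$ belongs to the earlier state. The function $w$ is $k_0$-periodic. By its construction, it sums to zero on each residue class modulo $k$ within a period. So all its shifts are orthogonal to $z$ on $U$, as are constants. Each of $r_a,x_e^0,x_a^0$ has norm at most $C\sqrt nB_0$. The first term in (B6) is therefore at least $ns^2/2-CnB_0B$.

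The second term is at least $-CnB_0B$, by (B5).

For the third, use the pointwise inequality $r_e(\psi_e+\gamma)\ge-(x_e+g-\gamma)^2/4$. The set $W_e\setminus U$ consists of at most two intervals of total length at most $2\delta n$, and $k\le\delta n$. By (A1) and (B4), the third term is at least $-C\delta nB^2$.

Thus $s^2\le C_1(B_0B+\delta B^2)$ for an absolute $C_1$. Choose $\delta\le1/4$ with $C_1\delta\le1/200$. Then $s^2\le B^2/100+50C_1^2B_0^2$. ∎

**Proof of (B1).** Start from the initial state. If the current state is exceptional, make move 1. Otherwise take $e$ from Lemma 5. Stop if $e=\infty$, and if not, make the first applicable move among 2–4. The *base state*, with parameters $k_0$ and $B_0$, is the state after the latest move other than move 3, or the initial state if there has been none.

1. Apply Lemma 3 with $d=a^*-c$, for which $s(d)\le\Delta\le KB$.
2. If the group of $e$ has no anchor, make $e$ an anchor and replace $B$ by $\max\{B,\rho_e\}$.
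3. If $k_0\le\delta n$ and an anchor $a$ in the group of $e$ has $|e-a|\le\delta n$, apply Lemma 3 with $d=e-a$.
4. Apply Lemma 3 with $d=e-a$, for any anchor $a$ in the group of $e$. Then make $e$ an anchor and raise $B$ to $\rho_e$ if necessary.

Each move produces a state. In move 4, this is because $e$ is congruent to $a$ modulo the new period. Move 2 occurs at most once, and every other move at least halves $k$. So the procedure stops.

Move 1 occurs at most once, since afterwards all anchors are congruent and remain so. Move 4 has two possible causes. If $k_0>\delta n$, no move 3 has followed the base state, so $k=k_0>\delta n$. This happens at most $1+\log_2(1/\delta)$ times. Otherwise the new anchor is more than $\delta n$ from all earlier anchors in its group, which happens at most $2(1+1/\delta)$ times.

The number of moves of types 1, 2 and 4 is thus bounded by an absolute constant. By Lemmas 3 and 5, each multiplies $kB$ by at most $C$. Move 3 gives

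$$k'B'\le\left(2^{-1/2}+\tfrac1{10}\right)kB+Ck_0B_0\le0.81\,kB+Ck_0B_0.$$

Any run of such moves, however long, therefore keeps $kB$ below a constant multiple of $k_0B_0$.

Initially $kB=24n$, so $kB\le Cn$ when the procedure stops. Lemma 5(i) gives (B1). ∎

### B.2 Proof of Propositions 1(b) and 2(b)

For Proposition 1(b), put $\xi=0$ and ignore $j$. For large $T$, there is a prime $N\in[T/4,T/2]$ that divides none of $\ell+1$, $j+1$ and $\ell-j$. Indeed, each of these numbers has at most one prime factor in that range, and the range contains at least four primes.

For $s\in\{1,\dots,N-1\}$, let $d\in\{1,\dots,N-1\}$ be the inverse of $s$ modulo $N$. Consider the cohorts

$$1,\qquad1+d,\qquad1+d+N.$$

Their windows cover $[-T/4,T-1]$.

*Identification when $q=0$.* Suppose $\alpha_e+\lambda_t+\mu_{t-e}$ vanishes on all three cohorts. Then the $T$ first differences of $\lambda$ have periods $d$ and $N$. By Fine and Wilf (1965), a sequence with coprime periods $d$ and $N$ and length at least $d+N-1$ is constant. So $\lambda$ and $\mu$ are affine, and two exclusions force $\mu=0$.

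*Exact fits.* For an $N$-periodic $u$, take relative period effects $u_h$, time effects $\lambda_t=-u_{t-1-d}$, and zero cohort effects. The fitted values are $u_h-u_{h-d}$ for cohort 1 and zero for the other two cohorts. Let these be the treatment effects.

If $q=0$, the coefficient $L(u)=\mu_\ell$ is given by (B2), whatever the shares. If $q\downarrow0$, Lemma 2 shows that the coefficient tends to

$$L(u)=u_\ell-u_{-1}+(\ell+1)\beta(u),$$

where $\beta(u)$ is the least squares slope of $\lambda_t$ on $t=0,\dots,T$. The coefficients of this slope are at most $6/n^2$ in absolute value. Collecting them by residue gives

$$(\ell+1)\beta(u)=\sum_{r=0}^{N-1}\chi_r\,u_{r-1-d},\qquad|\chi_r|\le C/T,$$

where $\chi$ does not depend on $s$.

*Choice of $s$.* Take $u_h=\exp(2\pi\mathrm ish/N)$. By Parseval's identity, the squared modulus of (B2) averages at least $1+\xi^2$ over $s=0,\dots,N-1$. The modulus of the slope term does not depend on the shift $d$, and its square averages $\sum_r\chi_r^2\le C/T$. Both terms vanish at $s=0$. For large $T$, some $s\ne0$ therefore has $|L(u)|\ge(1+|\xi|)/2$.

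Multiply $u$ by $N/(2\pi)$ and take its real or imaginary part. Since $sd\equiv1\pmod N$, this gives a real $u$ with

$$|u_h-u_{h-d}|\le1,\qquad|L(u)|\ge\frac{N(1+|\xi|)}{8\pi}.$$

*Removing anticipation and own-period effects.* Set the increments $u_h-u_{h-d}$ to zero at the residues $-1$ and $\ell$, and add their former sum to the increment at a third residue. The new increments sum to zero, so they come from an $N$-periodic function within 4 of $u$. This changes $L(u)$ by at most $C(1+|\xi|)$.

All effects are now bounded by 3 and vanish at $h<0$ and at $h=\ell$. Hence $\Gamma_\ell\ge|\mu_\ell|/3$, which proves both claims for large $T$. ∎

## C Proofs of the bounds in the never-treated share

Normalize $\alpha_\infty=0$, so that $f_\infty=\lambda$. Let $I_h=\{e\in\mathcal E:h\in W_e\}$ and $P_h=\sum_{e\in I_h}p_e$. For a calendar time $t$, the symbol $\sum_{(t)}$ denotes summation over $e\in\mathcal E$ and $e'\in I_{t-e}$, with

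$$t'=t-e+e',\qquad\kappa=p_ep_{e'}/P_{t-e}.$$

Then $\sum_{(t)}\kappa=1-q$, and $\kappa$ is symmetric in $(e,t)$ and $(e',t')$. For any array $y$, eliminating $\mu$ from the normal equation for $\lambda_t$ gives

$$q(\lambda_t-y_{\infty,t})+\sum_{(t)}\kappa\,(\lambda_t-\lambda_{t'}+\alpha_e-\alpha_{e'}-y_{e,t}+y_{e',t'})=0. \tag{C1}$$

### C.1 Proof of Proposition 3(a)

**Step 1: the cohort effects are nearly linear.** Take cohorts $e_1<e_2<e_3$ with gaps $d_1=e_2-e_1$ and $d_2=e_3-e_2$. Take any $d_1+d_2$ consecutive calendar times. Add the values of $f_{e_1}$ at the first $d_2$ of them and those of $f_{e_3}$ at the last $d_1$. Subtract the values of $f_{e_2}$ at all of them. Every $\lambda$ and $\mu$ term cancels. Averaging over the at least $\eta n$ positions of these times gives

$$|d_2\alpha_{e_1}-(d_1+d_2)\alpha_{e_2}+d_1\alpha_{e_3}|\le\eta^{-1}\left[d_2\phi_{e_1}+(d_1+d_2)\phi_{e_2}+d_1\phi_{e_3}\right]. \tag{C2}$$

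Next, for any two cohorts, average $f_e-f_{e'}$ over $W_e\cap W_{e'}$ with triangular probability weights. Extended by zero, these weights are at most $C_\eta/n$ and have increments at most $C_\eta/n^2$. The $\mu$ terms cancel, and each $\lambda_t$ receives a coefficient of size at most $C_\eta|e-e'|/n^2$. Hence

$$|\alpha_e-\alpha_{e'}|\le C_\eta\left(\phi_e+\phi_{e'}+|e-e'|\,\phi_\infty/n\right). \tag{C3}$$

In the $(\beta,\gamma)$ plane, consider the strips $|\alpha_e-\beta e-\gamma|\le C_\eta\phi_e$ for $e\in\mathcal E$, and the strip $|\beta|\le C_\eta\phi_\infty/n$. No two are parallel, and (C2) and (C3) imply that any three meet. By Helly's theorem, finitely many convex sets in the plane have a common point if any three do. So

$$\alpha_e=\beta e+\gamma+\epsilon_e,\qquad|\epsilon_e|\le C_\eta\phi_e,\qquad\sum_ep_e\epsilon_e^2\le C_\eta,\qquad|\beta|T\le C_\eta q^{-1/2}.$$

Put $u_t=\lambda_t+\beta t$ and $z=y_{e,t}-y_{e',t'}-\epsilon_e+\epsilon_{e'}$. Equation (C1) becomes

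$$q(u_t-\beta t)+\sum_{(t)}\kappa\,(u_t-u_{t'}-z)=0. \tag{C4}$$

**Step 2: a bound on the transition weights.** Let $F_e$ and $\bar F_e$ be the total shares of the treated cohorts at most $e$ and at least $e$, respectively. Each $I_h$ is an initial or final segment of $\mathcal E$. For fixed $t$ and $e'$, therefore,

$$\sum_{e:\,e'\in I_{t-e}}\frac{p_e}{P_{t-e}}\le\sum_e\frac{p_e}{F_{\max(e,e')}}+\sum_e\frac{p_e}{\bar F_{\min(e,e')}}\le2+\log\frac1{F_{e'}}+\log\frac1{\bar F_{e'}}.$$

Put $L_e=3+\log(1/F_e)+\log(1/\bar F_e)$. For any numbers $a_e\ge0$, it follows that

$$\sum_{(t)}\kappa\,(a_e+a_{e'})\le\sum_ep_eL_ea_e. \tag{C5}$$

The cohorts with $L_e>3+2x$ have total share at most $2\exp(-x)$. In particular, $\sum_ep_eL_e^2\le C$.

**Step 3: the first bound.** By (C5) and Cauchy–Schwarz, $\sum_{(t)}\kappa|z|\le C_\eta$. Evaluating (C4) at a maximum and a minimum of $u$ gives $\max|u|\le|\beta|T+C_\eta/q$. Thus $\operatorname{osc}\lambda\le C_\eta/q$, and Lemma 1 gives $\Omega_\ell\le C_\eta/q$.

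**Step 4: the second bound.** Each $f_e$ has mean in $[-1,1]$ and, by Step 3, oscillation at most $C_\eta/q$. So $|\epsilon_e|\le C_\eta/q$. Split the cohorts according to whether $L_e$ exceeds $3+6\log(2/q)$. Those above this level have $\sum p_eL_e\le Cq^2$. By (C5),

$$\sum_{(t)}\kappa z^2\le Z^2:=C_\eta\log(2/q)\quad\text{for every }t.$$

For $\theta>0$, put $w_t=\exp(\theta u_t)$. The mean value theorem gives

$$(u_t-u_{t'}-z)(w_t-w_{t'})\ge-\tfrac14\theta z^2(w_t+w_{t'}).$$

Multiply (C4) by $w_t$ and sum over $t$. The symmetry of $\kappa$ and the antisymmetry of $z$ yield

$$\frac{\sum_tu_tw_t}{\sum_tw_t}\le|\beta|T+\frac{\theta Z^2}{4q}.$$

The left side is at least $\max u-(\log n)/\theta$, because a distribution on $n$ points has entropy at most $\log n$. Optimizing over $\theta$, and repeating the argument for $-u$, gives

$$\max|u|\le|\beta|T+Z\sqrt{(\log n)/q}.$$

Lemma 1 completes the proof. ∎

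### C.2 Proof of Proposition 3(b)

Put $\theta=\pi\lceil n\sqrt q\,\rceil/n$, so that $1/\theta\ge\min\{n,q^{-1/2}\}/(2\pi)$. We show that $\max_\ell\Omega_\ell\ge1/(C\theta)$. Since $\Omega_\ell\ge2$, we may assume $\theta\le\pi/8$.

Take $y_{1,t}=\sin(2\theta(t+1))$ and $y_{2,t}=0$. After eliminating $\mu$, the objective is

$$\frac{1-q}4\sum_{t=0}^{T-1}(\lambda_{t+1}-\lambda_t+\alpha_2-\alpha_1+y_{1,t})^2+q\sum_{t=0}^T\lambda_t^2.$$

Its first-order conditions are solved by $\alpha_1=\alpha_2$ and

$$\lambda_t=\sigma\,\frac{\cos(\theta(2t+1))}{2\sin\theta},\qquad\sigma=\frac{(1-q)\sin^2\theta}{(1-q)\sin^2\theta+q}\ge\frac12.$$

Up to a constant, for $0\le t<T$,

$$\mu_{t-1}=\tfrac12y_{1,t}-\tfrac12\sigma\cot\theta\,\cos(2\theta(t+1)).$$

The cosine exceeds $0.7$ at $t=0$. It is negative at some $t<T$, since these $T$ cosines sum to $-1$. Hence some $\ell$ has $\Omega_\ell\ge\max\{2,\ 0.17\cot\theta-1\}\ge1/(C\theta)$. ∎

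### C.3 Proof of Proposition 3(c)

Since $\Omega_\ell\ge2$, we may assume $R=\lfloor1/(4q)\rfloor\ge1$. Take $m$ equal cohorts at the dates $(R+1)^i$, $i=1,\dots,m$, with $m$ to be chosen. Put $\ell=\lfloor T/2\rfloor$ and let $T\to\infty$ with $q$ and $m$ fixed. Assumption 3 eventually holds.

Form the bipartite graph that joins calendar time $t$ to relative period $h$ when $t-h\in\mathcal E$. On its vertices, define $G=(R-\text{distance from }\ell)_+$. Write $G^{\rm cal}$ and $G^{\rm rel}$ for its restrictions to the two sides. The array

$$y_{e,t}=G^{\rm rel}_{t-e}-G^{\rm cal}_t,\qquad y_{\infty,t}=0$$

is bounded by one. It is the sum of the model array with $(\alpha,\lambda,\mu)=(0,-G^{\rm cal},G^{\rm rel})$ and an array $y^\circ$ that equals $G^{\rm cal}$ on the never-treated cohort and zero elsewhere. Let $(\alpha^\circ,\lambda^\circ,\mu^\circ)$ be the fit to $y^\circ$. For large $T$,

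$$\mu_\ell-\mu_{-1}=R+\mu^\circ_\ell-\mu^\circ_{-1}.$$

The norm of $y^\circ$ stays bounded, so each $\phi_e$ of this fit tends to zero. Inequality (C3) holds for any model array, so $\alpha^\circ_e-\alpha^\circ_{e'}\to0$. By (C1), uniformly in $t$,

$$\lambda^\circ_t=E_t[G^{\rm cal}_X]+o(1).$$

Here $X$ is the final position of a walk started at $t$ that, at each step, stops with probability $q$ and moves to $t'$ with probability $\kappa$. Also $\mu^\circ_h$ is minus the average of $\alpha^\circ_e+\lambda^\circ_{h+e}$ over $e\in I_h$. Since $G\ge0$,

$$\mu_\ell-\mu_{-1}\ge R-E[G^{\rm cal}_X]-o(1),$$

where the walk now starts at $\ell+e$ for a uniformly drawn $e$.

The walk stops before making $R$ steps with probability at most $Rq\le1/4$. As $T\to\infty$, the cohorts it draws converge in law to independent uniform draws, whose number has a distribution that does not depend on $m$. Choose $m$ so large that, for large $T$, a cohort is drawn twice with probability at most $1/4$.

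Outside these two events, $X-\ell$ is a signed sum of more than $R$ distinct powers of $R+1$. It cannot also be a signed sum of fewer than $R$ such powers. Otherwise a nontrivial integer combination of distinct powers, with coefficients at most $R$ in absolute value, would vanish, although its lowest nonzero coefficient is not divisible by $R+1$.

So $G^{\rm cal}_X=0$ with probability at least $1/2$. This gives $\Omega_\ell\ge R/2-o(1)$, and $R\ge1/(8q)$. ∎
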